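# The Optimal Server Preconditioner for Quadratic Federated Learning: Solving Polynomially Conditioned Stochastic Riccati Equations in Almost Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients use different preconditioners, averaging their updates can diverge. We ask for the best correction available to the server, and for the cost of finding it. For quadratic clients that use fixed linear preconditioners and track a common, randomly moving minimizer, the best linear server rule multiplies the averaged update by a single matrix. That matrix is determined by a *stochastic algebraic Riccati equation*, which also governs linear-quadratic control with multiplicative noise.

We give an algorithm, `FedRiC`, for every stabilizable discrete-time equation of this kind with positive definite weights. Let $d$ be the dimension, and let $\kappa\ge d$ be a known bound on the normalized size of the data and the solution.

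(i) **Continuation.** Without a stabilizing initial guess, a $(1+\varepsilon)$-optimal gain is obtained from $O(\log^2\kappa+\log\log(1/\varepsilon))$ *linear* matrix equations.

(ii) **Compression.** For every fixed $\delta>0$, a randomized implementation solves an $N$-term equation in $O(Nd^{\omega}\kappa^{\delta}\log^2(1/\varepsilon))$ real arithmetic operations, where $\omega$ is an exponent of matrix multiplication.

For polynomially bounded $\kappa$, this is almost the cost of evaluating the equation once. In the federated model, the server needs only $O(\kappa^\delta\log^2(1/\varepsilon))$ averages of $d\times d$ matrices over all clients.

## 1 Introduction

Preconditioning speeds up centralized training, but it combines badly with model averaging. Liu et al. (2026) attribute this to *preconditioner drift*: each client adapts to its own curvature, and the server adds up steps taken in different metrics. Their method, FedPAC, averages the clients' optimizer states and mixes a global direction into the local steps. Their bounds depend on the variance of the states, and they do not identify which shared geometry is best. This leaves a basic question.

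*Given the clients' geometries, which global preconditioner should the server use?*

On a quadratic model, filtering theory gives an exact answer. The best preconditioner must undo the mean of the client maps without amplifying the noise that client sampling creates. That noise depends on the current error, which depends in turn on the preconditioner. The resulting fixed-point equation is a stochastic algebraic Riccati equation.

Such equations have been studied since Wonham (1968), and the known methods are expensive. A deterministic Riccati equation reduces to an eigenvalue problem of order $2d$, but that reduction is lost once the coefficients are random. The general methods we know of either take a number of iterations polynomial in the condition number or solve systems in about $d^2$ unknowns.

*Can the optimal preconditioner be found at nearly the cost of averaging the clients' preconditioners once?*

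We show that it can, for polynomially conditioned instances in real arithmetic. Our algorithm is `FedRiC` (**Fed**erated **Ri**ccati **C**ontinuation). The contributions are as follows.

- **A polylogarithmic reduction from design to evaluation.** A stabilizable stochastic Riccati equation with positive definite weights reduces to $O(\log^2\kappa+\log\log(1/\varepsilon))$ linear equations, each of the kind that evaluates one fixed gain. This count includes finding a stabilizing gain (Theorem 5.3).
- **Almost matrix multiplication time.** Under the same assumptions, the nonlinear equation is solved with $O_\delta(\kappa^\delta\log^2(1/\varepsilon))$ matrix operations and black-box calls to its coefficient map (Theorem 5.4).
- **An optimal server under arbitrary drift.** In the quadratic tracking model, that many rounds of matrix averaging give a server whose limiting error is within $1+\varepsilon$ of that of every linear server rule (Corollary 5.5).

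## 2 Related Work

### 2.1 Preconditioning in federated learning

FedAvg (McMahan et al., 2017) averages local updates, and Reddi et al. (2021) add an adaptive diagonal preconditioner at the server. FedPAC (Liu et al., 2026) and FedMIX-P (Liu, 2026) reduce the disagreement between client preconditioners. These works analyze prescribed rules, whereas we optimize over the server's rule. Representing local training on a quadratic by one matrix per client is standard (Charles and Konečný, 2021).

### 2.2 Stochastic Riccati equations

The basic theory is due to Wonham (1968) and, in discrete time, De Koning (1982). The main algorithms are the following.

- Fixed-point iteration is cheap per step, but its guarantee is polynomial in $\kappa$.
- Newton's method, or policy iteration (Hewer, 1971; Damm and Hinrichsen, 2001), needs a stabilizing start. It converges quadratically near the solution. The global bounds we know of, such as those of Gravell et al. (2021), are polynomial in the conditioning.
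- Discount annealing (Perdomo et al., 2021) finds a stabilizing start for deterministic systems, again with a polynomial bound.
- Semidefinite programming (Ait Rami and Zhou, 2000) uses $\Theta(d^2)$ variables.
- The doubling method of Guo and Liang (2023) works with matrices of growing size.

Homotopy methods for coupled Riccati equations are old (Mariton and Bertrand, 1985). Our contribution is a path on which steps of constant relative size are provably valid, whatever the stability margin. The series behind this fact is the one Golden and Papanicolaou (1983) use for effective conductivities.

### 2.3 Structured linear systems

The linear subproblems are generalized Lyapunov equations; see Simoncini (2016), Voet (2023) and Chen and Li (2026). Our subroutine for them borrows several ideas.

- Decreasing a shift while rescaling by positive vectors comes from solvers for directed Laplacians and M-matrices (Cohen et al., 2017; Ahmadinejad et al., 2019).
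- Jambulapati et al. (2023) learn a preconditioner from matrix-vector products along such a path, using a given dictionary. Amsel et al. (2025) study the query complexity of structured approximation.
- Lancien and Winter (2017) approximate completely positive maps by shorter ones.
- Our learning step combines matrix multiplicative weights (Arora and Kale, 2007) with logistic boosting (Friedman et al., 2000). Its inner problem is a weak form of the noncommutative Grothendieck problem (Naor et al., 2013).

## 3 A Unified Formulation

### 3.1 Problem Setup

There are $N\ge2$ clients. In round $r$, client $i$ has loss
$$F_i^r(x)=\tfrac12(x-x_\star^r)^\top H_i(x-x_\star^r),\qquad x\in\mathbb R^d .$$
The minimizer is shared, so the heterogeneity is geometric. It moves by $x_\star^{r+1}=x_\star^r+w^r$, where $w^r$ is centered with covariance $Q\succ0$.

Client $i$ takes $K$ local steps from the global model $x^r$, using a fixed preconditioner $P_i$ and gradients with additive noise. It returns
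$$\Delta_i^r=-G_i(x^r-x_\star^r)+\zeta_i^r,\qquad G_i=I-(I-\eta_lP_iH_i)^K,$$
where $\zeta_i^r$ is centered with covariance $V_i$. We assume no bound on the differences between the $P_i$ or between the $H_i$.

The server samples $S$ clients uniformly without replacement and receives their average $\Delta^r$. All noises and samples are independent, and $x^0,x_\star^0$ are fixed. A *linear server rule* is any rule
$$x^r=x^0+\sum_{j<r}\Gamma_{rj}\Delta^j$$
with deterministic matrices $\Gamma_{rj}$. This covers plain averaging, step-size schedules and server momentum. A *server preconditioner*, or *gain*, is the special case $x^{r+1}=x^r+\Gamma\Delta^r$.

Let $\Sigma_r=\mathbb E(x^r-x_\star^r)(x^r-x_\star^r)^\top$, and put
$$\bar G=\frac1N\sum_iG_i,\qquad V=\frac1{SN}\sum_iV_i,\qquad \mathcal N(X)=\frac{N-S}{S(N-1)}\cdot\frac1N\sum_i(G_i-\bar G)X(G_i-\bar G)^\top .$$
We assume $V\succ0$. Under a gain $\Gamma$,
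$$\Sigma_{r+1}=Q+(I-\Gamma\bar G)\Sigma_r(I-\Gamma\bar G)^\top+\Gamma\big(V+\mathcal N(\Sigma_r)\big)\Gamma^\top. \tag{1}$$

### 3.2 Abstraction as a Riccati Equation

A map is *completely positive* (CP) if it has the form $\Psi(X)=\sum_iA_iXA_i^\top$. Take $A_i\in\mathbb R^{p\times d}$ with $p>d$, and a $p\times p$ weight $W\succ0$. For $\Gamma\in\mathbb R^{d\times(p-d)}$, define
$$C_\Gamma=[\,I,\ \Gamma\,],\qquad \Phi_\Gamma(X)=C_\Gamma\Psi(X)C_\Gamma^\top,\qquad T_\Gamma(X)=C_\Gamma WC_\Gamma^\top+\Phi_\Gamma(X).$$
The gain is *stabilizing* if $\Phi_\Gamma$ has spectral radius less than one. Then $T_\Gamma$ has a unique fixed point $X_\Gamma$, which attracts every starting point.

Partition $p\times p$ matrices after the first $d$ coordinates, and write $\mathrm{Sc}(M)=M_{11}-M_{12}M_{22}^{-1}M_{21}$. The *stochastic algebraic Riccati equation* is
$$X=\mathcal R_W(X):=\mathrm{Sc}\big(W+\Psi(X)\big). \tag{2}$$
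The *greedy gain* of $X\succeq0$ is $-M_{12}M_{22}^{-1}$, where $M=W+\Psi(X)$.

If a stabilizing gain exists, (2) has a unique positive semidefinite solution $X_\star=X(W)$. Its greedy gain attains $X_\Gamma=X_\star$, and every stabilizing gain has $X_\Gamma\succeq X_\star$ (Lemma A.1).

**Three instances of $(W,\Psi)$.**

- **Federated preconditioning.** Equation (1) is $\Sigma_{r+1}=T_\Gamma(\Sigma_r)$ with
$$W=Q\oplus V,\qquad \Psi(X)=\begin{bmatrix}I\\-\bar G\end{bmatrix}X\begin{bmatrix}I\\-\bar G\end{bmatrix}^\top+\big(0\oplus\mathcal N(X)\big). \tag{3}$$
- **Control with multiplicative noise.** For dynamics $x'=Ax+Bu$ with i.i.d. random $(A,B)$, take $\Psi(X)=\mathbb E\,[A,B]^\top X[A,B]$. Here $W$ is the stage cost and $u=\Gamma^\top x$.
- **Filtering with lost observations** (Sinopoli et al., 2004). Take $\Psi(X)=\mathbb E\,ZXZ^\top$, where $Z$ stacks the state matrix and the randomly erased observation matrix.

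### 3.3 The Optimal Server Preconditioner

**Definition 1.** A gain is *$(1+\varepsilon)$-optimal* if it is stabilizing and $X_\Gamma\preceq(1+\varepsilon)X_\star$.

The following consequence of Kalman's (1960) theorem shows that this is the right target.

**Proposition 3.1.** *In the model of Section 3.1, a stabilizing gain exists if and only if $\bar G$ is nonsingular. In that case every linear server rule satisfies $\liminf_r\operatorname{tr}(H\Sigma_r)\ge\operatorname{tr}(HX_\star)$ for every $H\succeq0$.*

A matrix gain can be necessary. Take two clients and $K=1$, with $P_1H_1=\left(\begin{smallmatrix}1&4\\0&2\end{smallmatrix}\right)$ and $P_2H_2$ its transpose. Both matrices are diagonalizable with positive eigenvalues, so each is a product of two positive definite matrices. For small $\eta_l$, each client is stable alone. Yet $\bar G$ has eigenvalues of both signs, so no scalar server step is stabilizing.

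## 4 Our Algorithm: Riccati Continuation

`FedRiC` has three ingredients.

**(1) Relaxing the dynamics.** We add an auxiliary variable that can cancel the dynamics, at a price $\pi$:
$$\Psi^+(X)=0\oplus\Psi(X),\qquad W_\pi=\begin{bmatrix}W+\pi I&-\pi I\\-\pi I&\pi I\end{bmatrix}. \tag{4}$$
These matrices have order $2p$ and are still partitioned after the first $d$ coordinates. For $\Psi^+$ the zero gain is stabilizing, and the weight $I/3$ has the solution $I/3$. For large $\pi$, the weight $W_\pi$ has a solution close to $X_\star$.

**(2) Moving the weight (Continuation).** We move from $I/3$ to $W_\pi$ by constant factors, summing a Taylor series at each move. Any approximate solution solves (2) exactly for a slightly changed weight. We expand around that weight, so errors do not carry over between moves.

**(3) Solving the linear equations (Compression).** Each Taylor coefficient solves a linear equation $X-\Phi(X)=B$. We precondition it with short sums of Kronecker products that are learned from black-box queries (Appendices B and C).

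---

**Algorithm 1.** $\mathrm{Continue}_\Psi(\hat X,W,W',m)$

1. Set $\hat W=W+\big((\hat X-\mathcal R_W(\hat X))\oplus0\big)$. Set $D_1=W'-\hat W$, and $D_k=0$ for $k>1$.
2. Set $M_0=\hat W+\Psi(\hat X)$, $\;C_0=[\,I,\ -(M_0)_{12}(M_0)_{22}^{-1}]$ and $\Phi=C_0\Psi(\cdot)C_0^\top$.
3. For $k=1,\dots,m$:
   - set $E_k=\sum_{j=1}^{k-1}C_jM_{k-j}$;
   - **solve** $X_k-\Phi(X_k)=(C_0D_k+E_k)C_0^\top$;
   - set $M_k=D_k+\Psi(X_k)$;
   - set $C_k=[\,0,\ -(C_0M_k+E_k)_2\,(M_0)_{22}^{-1}]$, where $(\cdot)_2$ is the second block column.
4. Return the symmetric part of $\hat X+X_1+\dots+X_m$.

---

**Algorithm 2.** `FedRiC`$(W,\Psi,\kappa,\varepsilon)$

1. Set $\eta=1/(512\kappa^2)$, $\pi=\kappa^4/\eta$, $m=\lceil\log_2(4/\eta)\rceil$, $W^{(0)}=I_{2p}/3$ and $\hat X=I_d/3$.
2. **Phase I.** For $j=1,2,\dots$, up to and including the first $j$ with $s_j=1$:
   - set $s_j=\min\{1,(5/4)^{j-1}/(36\pi)\}$ and $W^{(j)}=W^{(0)}+s_j(W_\pi-W^{(0)})$;
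   - set $\hat X\leftarrow\mathrm{Continue}_{\Psi^+}(\hat X,W^{(j-1)},W^{(j)},m)$.
3. **Phase II.** Repeat $\lceil\log_2\log_2(3/\varepsilon)\rceil$ times: $\hat X\leftarrow\mathrm{Continue}_{\Psi}(\hat X,W,W,1)$.
4. **Test.** If $\hat X\succ0$ and $\|\hat X-\mathcal R_W(\hat X)\|_F\le\varepsilon/3$, return the greedy gain of $\hat X$. Otherwise report failure.

---

## 5 Theoretical Analysis

We count real arithmetic operations. Comparisons, scalar elementary functions and standard Gaussian samples have unit cost. Fix $\omega>2$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. A *call* is one application of $\Psi$ or its adjoint $\Psi^*$. Throughout, $0<\varepsilon\le1/4$.

**Assumption 5.1 (Structure).** *The map $\Psi$ is CP, $d<p\le2d$, and $W\succeq I$.*

For $W\succ0$ the last condition is a normalization, since scaling $W$ does not change the optimal gain.

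**Assumption 5.2 (Conditioning).** *A stabilizing gain exists, and we know a number $\kappa$ with $\operatorname{tr}(W+\Psi(I))\le\kappa$ and $\operatorname{tr}X_\star\le\kappa$.*

No stabilizing gain is given to the algorithm. Note that $\kappa\ge p>d$.

**Theorem 5.3 (Reduction to linear equations).** *Under Assumptions 5.1 and 5.2, `FedRiC` with exact linear solves is deterministic and returns a $(1+\varepsilon)$-optimal gain. It solves*
$$O\big(\log^2\kappa+\log\log(1/\varepsilon)\big)$$
*equations $X-\Phi(X)=B$. In each of them, $\Phi$ is CP and $\sum_{r\ge0}\operatorname{tr}\Phi^r(I)\le7\kappa$. The remaining work is $O(\log^3\kappa+\log\log(1/\varepsilon))$ calls, products and inversions of matrices of order $O(d)$.*

**Theorem 5.4 (Almost matrix multiplication time).** *Fix $\delta>0$. Under Assumptions 5.1 and 5.2, a randomized implementation of `FedRiC` returns a $(1+\varepsilon)$-optimal gain with probability at least $1-1/\kappa$. It uses*
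$$O_\delta\big(\kappa^\delta\log^2(1/\varepsilon)\big)\ \text{calls}\qquad\text{and}\qquad O_\delta\big(d^\omega\kappa^\delta\log^2(1/\varepsilon)\big)\ \text{further operations}.$$
*Any gain that passes the final test is $(1+\varepsilon)$-optimal, even if Assumption 5.2 is false.*

If $\Psi$ is given by $N$ terms and $\kappa\le d^{O(1)}$, the total is $O(Nd^{\omega+\delta}\log^2(1/\varepsilon))$ for every fixed $\delta>0$.

In an *alignment round*, the server broadcasts a $d\times d$ matrix. Every client answers with a $d\times d$ matrix, and the server sees only the average. One such round gives $\bar G$. After that, a call to (3) takes one round, with answers $G_iXG_i^\top$ or $G_i^\top XG_i$. Theorem 5.4 and Proposition 3.1 therefore give the following.

**Corollary 5.5 (Optimal server under arbitrary drift).** *Consider the model of Section 3.1 with $\bar G$ nonsingular. Suppose client $i$ knows $G_i$, and the server knows $Q$, $V$ and a bound $\kappa$ for (3), normalized so that $W\succeq I$. With probability at least $1-1/\kappa$, after $O_\delta(\kappa^\delta\log^2(1/\varepsilon))$ alignment rounds the server holds a gain satisfying*
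$$\lim_r\operatorname{tr}(H\Sigma_r)\le(1+\varepsilon)\liminf_r\operatorname{tr}(H\Sigma_r')$$
*for every $H\succeq0$ and for the errors $\Sigma'_r$ of every linear server rule. Each party performs $O_\delta(d^\omega\kappa^\delta\log^2(1/\varepsilon))$ operations.*

Taking $H=\frac1N\sum_iH_i$ compares excess losses.

**(1) Why are so few linear equations enough?** The number $x^\top X(W)x$ is the minimum of one quadratic form over an affine space of trajectories. The form is linear in $W$, and the space does not depend on $W$. So $X(W)$ has a convergent power series under every relative perturbation of $W$ smaller than one, regardless of the dimension or the stability margin. Changing a discount factor would move the space itself, which is why we change only weights.

**(2) What does the reduction give by itself?** Linear systems can be solved in polylogarithmic arithmetic depth (Csanky, 1976). Hence, when $\kappa$, $1/\varepsilon$ and the number of terms are polynomial in $d$, Theorem 5.3 solves linear-quadratic control with multiplicative noise in polylogarithmic arithmetic depth and polynomial work. For finite Markov decision processes, the corresponding problem is P-complete (Papadimitriou and Tsitsiklis, 1987).

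## 6 Conclusion

In the quadratic tracking model, the server alone can stabilize any preconditioner drift that leaves the mean client map nonsingular. The best linear way to do so solves a stochastic Riccati equation. When that equation is polynomially conditioned and has positive definite weights, solving it costs only an arbitrarily small power of $d$ more than evaluating it once.

## 7 Limitations and Future Work

**Model.** Corollary 5.5 needs quadratic losses, a shared minimizer, fixed linear preconditioners and known noise covariances. It compares server rules, so it does not cover methods such as FedPAC that also change the local steps.

**Communication.** Alignment rounds involve all clients and full $d\times d$ matrices. If the server may see each $G_i$, one upload suffices, and the result concerns computation only.

**Computation.** We prove no floating-point guarantee and report no experiments. The constants in Theorem 5.4 grow very quickly as $\delta\to0$. Theorem 5.3 has no such constants and can be paired with any accurate linear solver. We leave open whether $\kappa^\delta$ can be replaced by a power of $\log\kappa$.

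## Impact Statement

This work is theoretical. Although the server sees only averages, we claim no privacy guarantee.

## References

- Ahmadinejad, Jambulapati, Saberi, Sidford. Perron–Frobenius theory in nearly linear time. SODA, 2019.
- Ait Rami, Zhou. Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls. IEEE TAC, 2000.
- Amsel et al. Query efficient structured matrix learning. arXiv:2507.19290, 2025.
- Arora, Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
- Charles, Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
- Chen, Li. Compensated splitting for generalized Lyapunov equations. arXiv:2606.22245, 2026.
- Cohen et al. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC, 2017.
- Csanky. Fast parallel matrix inversion algorithms. SIAM J. Comput., 1976.
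- Damm, Hinrichsen. Newton's method for a rational matrix equation occurring in stochastic control. Linear Algebra Appl., 2001.
- De Koning. Infinite horizon optimal control of linear discrete time systems with stochastic parameters. Automatica, 1982.
- Friedman, Hastie, Tibshirani. Additive logistic regression. Ann. Statist., 2000.
- Golden, Papanicolaou. Bounds for effective parameters of heterogeneous media by analytic continuation. Comm. Math. Phys., 1983.
- Gravell, Mohajerin Esfahani, Summers. Learning optimal controllers for linear systems with multiplicative noise via policy gradient. IEEE TAC, 2021.
- Guo, Liang. Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically. SIAM J. Matrix Anal. Appl., 2023.
- Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. IEEE TAC, 1971.
- Jambulapati et al. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
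- Kalman. A new approach to linear filtering and prediction problems. J. Basic Eng., 1960.
- Lancien, Winter. Approximating quantum channels by completely positive maps with small Kraus rank. arXiv:1711.00697, 2017.
- Liu. FedMIX-P: Mixing local and global preconditioners for federated vision and language model training. arXiv:2610.01515, 2026.
- Liu, Shang, Liu, Liu, An, Liu. Taming preconditioner drift. arXiv:2602.19271, 2026.
- Mariton, Bertrand. A homotopy algorithm for solving coupled Riccati equations. Optimal Control Appl. Methods, 1985.
- McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Naor, Regev, Vidick. Efficient rounding for the noncommutative Grothendieck inequality. STOC, 2013.
- Papadimitriou, Tsitsiklis. The complexity of Markov decision processes. Math. Oper. Res., 1987.
- Perdomo, Umenberger, Simchowitz. Stabilizing dynamical systems via policy gradient methods. NeurIPS, 2021.
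- Reddi et al. Adaptive federated optimization. ICLR, 2021.
- Simoncini. Computational methods for linear matrix equations. SIAM Review, 2016.
- Sinopoli et al. Kalman filtering with intermittent observations. IEEE TAC, 2004.
- Sobczyk. Deterministic complexity analysis of Hermitian eigenproblems. ICALP, 2025.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Voet. Preconditioning techniques for generalized Sylvester matrix equations. arXiv:2307.07884, 2023.
- Wonham. On a matrix Riccati equation of stochastic control. SIAM J. Control, 1968.

## Appendix A: Proofs of Proposition 3.1 and Theorem 5.3

### A.1 Setup and Notation

Letters introduced in an appendix are local to it. For matrices, $\|\cdot\|$ is the spectral norm, and a *contraction* has norm at most one. Linear maps on matrices are viewed as operators for the Frobenius inner product. Their operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_1$. We write $A\approx_eB$ for $(1-e)B\preceq A\preceq(1+e)B$.

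A CP map $\Phi$ satisfies
$$\|\Phi\|\le\operatorname{tr}\Phi(I), \tag{5}$$
$$\Phi(D),\Phi^*(D)\preceq cD\ \text{ for some } D\succ0\quad\Longrightarrow\quad\|\Phi\|\le c. \tag{6}$$
The first bound is $\|\Phi\|\le\sum_i\|A_i\|^2\le\sum_i\|A_i\|_F^2$. For the second, (5) applied to $(\Phi^*\Phi)^k$ gives $\|\Phi\|^{2k}\le c^{2k}\operatorname{tr}D/\lambda_{\min}(D)$, and we let $k\to\infty$.

The next lemma is classical.

**Lemma A.1.** *Let $W\succ0$ and $X\succeq0$.*

*(a) If $X\preceq\mathcal R_W(X)$, then $X\preceq X_\Gamma$ for every stabilizing $\Gamma$.*

*(b) If $X=\mathcal R_W(X)$, then its greedy gain $\Gamma$ is stabilizing, $X=X_\Gamma$, and $\sum_r\Phi_\Gamma^r(I)\preceq X/\lambda_{\min}(W)$.*

*(c) If a stabilizing gain exists, then $\mathcal R_W^r(0)$ increases to the unique positive semidefinite solution $X(W)$. This solution is monotone and positively homogeneous in $W$. Moreover, $\mathcal R_W(X)\preceq X$ implies $X(W)\preceq X$.*

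*Proof.* Completing the square gives $\mathcal R_W(X)\preceq T_\Gamma(X)$, with equality at the greedy gain. Hence $\mathcal R_W(X)$ is monotone in both $W$ and $X$.

For (a), $X\preceq T_\Gamma^r(X)\to X_\Gamma$.

For (b), $C_\Gamma C_\Gamma^\top\succeq I$ gives $X=T_\Gamma^r(X)\succeq\lambda_{\min}(W)\sum_{j<r}\Phi_\Gamma^j(I)$. So $\Phi_\Gamma^r\to0$ by (5).

For (c), the iterates increase and stay below any $X\succeq0$ with $\mathcal R_W(X)\preceq X$, such as $X_\Gamma$. Their limit is a solution, and it is unique by (a) and (b). Monotonicity and homogeneity pass to the limit. ∎

### A.2 Proof of Proposition 3.1

If $\bar G$ is nonsingular, then $\Gamma=s\bar G^{-1}$ gives $\Phi_\Gamma=(1-s)^2\mathrm{Id}+O(s^2)$. This is stable for small $s>0$. If $\bar Gv=0$ with $v\ne0$, then $\Phi_\Gamma(vv^\top)\succeq vv^\top$ for every $\Gamma$, so no gain is stabilizing.

Now fix a linear server rule, and translate so that $x^0=0$. Put
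$$y^r=\Delta^r+\bar Gx^r=\bar Gx_\star^r+\xi^r .$$
The vector $\xi^r$ has mean zero given the past, and its second moment is $V+\mathcal N(\Sigma_r)$. Thus $x_\star^0$, the $w^r$ and the $\xi^r$ are mutually orthogonal in $L^2$. By induction, $x^r$ is linear in $y^0,\dots,y^{r-1}$.

It follows that $\Sigma_r\succeq\Pi_r$, where $\Pi_r$ is the error second moment of the best linear predictor of $x_\star^r$ from these observations. Kalman's recursion states that, in the semidefinite order,
$$\Pi_{r+1}=\min_\Gamma\Big[Q+(I-\Gamma\bar G)\Pi_r(I-\Gamma\bar G)^\top+\Gamma\big(V+\mathcal N(\Sigma_r)\big)\Gamma^\top\Big].$$
Since $\Sigma_r\succeq\Pi_r$, this is at least $\mathcal R_W(\Pi_r)$. Therefore $\Sigma_r\succeq\mathcal R_W^r(0)\to X_\star$. ∎

### A.3 A Key Lemma: A Universal Radius of Convergence

**Lemma A.2.** *Suppose a stabilizing gain exists. Let $W\succ0$ and $-\theta W\preceq D\preceq\theta W$ with $\theta<1$. Then, for $|t|\le1$,*
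$$X(W+tD)=\sum_{k\ge0}t^kX_k,\qquad -\theta^kX(W)\preceq X_k\preceq\theta^kX(W).$$

*Proof.* Write $\Psi(X)=\sum_iA_iXA_i^\top$. A *trajectory from $x$* is a square-summable family $z_w=(x_w,u_w)\in\mathbb R^d\times\mathbb R^{p-d}$, indexed by finite words $w$ in the letters $i$, such that
$$x_\emptyset=x,\qquad x_{wi}=A_i^\top z_w .$$
This notion does not involve $W$. We claim that, with $X=X(W)$,
$$x^\top Xx=\min\Big\{\sum_wz_w^\top Wz_w:\ z\text{ is a trajectory from }x\Big\}. \tag{7}$$
By (2),
$$x_w^\top Xx_w\le z_w^\top Wz_w+\sum_ix_{wi}^\top Xx_{wi},$$
with equality when $u_w=\Gamma^\top x_w$ for the greedy gain $\Gamma$. Sum over $|w|<r$ and let $r\to\infty$. The boundary term vanishes by square summability, so every trajectory costs at least $x^\top Xx$. For the greedy family, the same sum shows that the cost is at most $x^\top Xx$. In particular that family is square summable, and (7) follows.

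Give the square-summable families the inner product $\sum_wz_w^\top Wz'_w$. Let $\Pi$ be the orthogonal projection onto the closed subspace of trajectories from $0$. The greedy trajectory $z$ is linear in $x$. By (7), it satisfies $\Pi z=0$ and $\|z\|^2=x^\top Xx$.

The form $\sum_wz_w^\top Dz'_w$ is represented by a self-adjoint operator $B$ with $\|B\|\le\theta$. Applying (7) to the weight $W+tD$ gives
$$
\begin{aligned}
x^\top X(W+tD)x&=\min_{v=\Pi v}\langle z+v,(I+tB)(z+v)\rangle\\
&=\|z\|^2+t\langle z,Bz\rangle-t^2\big\langle\Pi Bz,(I+t\Pi B\Pi)^{-1}\Pi Bz\big\rangle .
\end{aligned}
$$
For $k\ge1$, the coefficient of $t^k$ is $(-1)^{k-1}\langle z,B(\Pi B)^{k-1}z\rangle$. This is a quadratic form in $x$ of absolute value at most $\theta^k\|z\|^2$. ∎

### A.4 One Continuation Step

**Lemma A.3.** *Suppose $\hat X\approx_eX(W)$ with $e<1$, and $\operatorname{tr}X(W)\le\kappa$. Put $\rho=2e\kappa/\lambda_{\min}(W)$. Then the following hold in Algorithm 1.*

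*(a) $\|\hat X-\mathcal R_W(\hat X)\|_F\le2e\kappa$ and $\hat W\approx_\rho W$.*

*(b) If $\rho<1$ and $W'\approx_\theta\hat W$ with $\theta\le1/2$, then $\hat X=X(\hat W)$. With exact solves, the output minus $X(W')$ lies between $\pm2\theta^{m+1}\hat X$.*

*Proof.* (a) We have $W+\Psi(\hat X)\approx_eW+\Psi(X(W))$, so $\mathcal R_W(\hat X)\approx_eX(W)$. The residual therefore lies between $\pm2eX(W)$, which gives both claims.

(b) Adding a matrix to the $11$ block adds it to the Schur complement. Hence $\mathcal R_{\hat W}(\hat X)=\hat X$, and $\hat X=X(\hat W)$ by uniqueness.

Let $X(t)=X(\hat W+tD_1)$ and $M(t)=\hat W+tD_1+\Psi(X(t))$. Let $C(t)=[I,\Gamma(t)]$, with $\Gamma(t)$ the greedy gain. These functions are analytic near $0$ by Lemma A.2, and they satisfy $C(t)M(t)=[X(t),0]$. For $k\ge1$, the coefficient of $t^k$ reads
$$C_kM_0+C_0M_k+E_k=[X_k,\ 0]. \tag{8}$$
The first block of $C_k$ is zero, and so is the second block of $M_0C_0^\top$. Multiplying (8) on the right by $C_0^\top$ therefore gives the linear equation in Algorithm 1. Its solution is unique by Lemma A.1(b). The second block column of (8) gives the formula for $C_k$.

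So the algorithm returns the Taylor polynomial of degree $m$ at $t=1$, and Lemma A.2 bounds the tail. ∎

### A.5 Proof of Theorem 5.3

Let $\mathcal R^+$ and $X^+(\cdot)$ refer to the map $\Psi^+$.

**Step 1: The relaxation is accurate.** With $z=(x,u)$ and $M=\Psi(X)\succeq0$,
$$x^\top\mathcal R^+_{W_\pi}(X)x=\min_{u,y}\ z^\top Wz+\pi|y-z|^2+y^\top My .$$
Choosing $y=z$ gives $\mathcal R^+_{W_\pi}(X_\star)\preceq X_\star$. So $X^+(W_\pi)\preceq X_\star$.

Conversely, convexity gives $\pi|y-z|^2+y^\top My\ge z^\top Mz-|Mz|^2/\pi$. For $X=(1-\eta)X_\star$ we have $\|M\|\le\kappa^2$, so $|Mz|^2/\pi\le\eta z^\top Wz$. Thus
$$\mathcal R^+_{W_\pi}(X)\succeq\mathrm{Sc}\big((1-\eta)W+\Psi(X)\big)=X .$$
By Lemma A.1,
$$(1-\eta)X_\star\preceq X^+(W_\pi)\preceq X_\star. \tag{9}$$

**Step 2: Phase I.** Since $|z|^2+|y-z|^2\ge(|z|^2+|y|^2)/3$, we have $I/3\preceq W_\pi\preceq3\pi I$. Consequently
$$I/3\preceq W^{(j-1)}\preceq W^{(j)}\preceq\tfrac54W^{(j-1)},\qquad X^+(W^{(j)})\preceq X_\star .$$
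There are $O(\log\kappa)$ stages. We show that $\hat X\approx_\eta X^+(W^{(j)})$ after stage $j$. For $j=0$ the two matrices are equal.

At a later stage, Lemma A.3 applies with $\rho\le6\kappa\eta\le1/10$ and $\theta=1/2$. The error lies between $\pm2^{-m}\hat X$, and $\hat X\preceq2X^+(W^{(j)})$. So the new relative error is at most $\eta/2$. By (9), Phase I ends with $\hat X\approx_{2\eta}X_\star$.

**Step 3: Phase II.** Let $e_k=2^{-2^k}/(128\kappa^2)$, so that $e_0=2\eta$. If $\hat X\approx_{e_k}X_\star$, then Lemma A.3 applies with $\rho\le2\kappa e_k$ and $\theta=4\kappa e_k$. The new relative error is at most $4\theta^2=e_{k+1}/2$. After the prescribed number of steps, $2\kappa e_k\le\varepsilon/3$, so the test passes.

**Step 4: The test is a certificate.** Suppose any $\hat X$ passes the test. Then $\hat X$ solves (2) for a weight $\hat W\approx_{\varepsilon/3}W$ that differs from $W$ only in the $11$ block. Its greedy gain $\Gamma$ is the same for both weights, and it is stabilizing by Lemma A.1(b). Since $X_\Gamma$ is linear and monotone in the weight,
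$$X_\Gamma\preceq\frac{X(\hat W)}{1-\varepsilon/3}\preceq\frac{1+\varepsilon/3}{1-\varepsilon/3}X_\star\preceq(1+\varepsilon)X_\star .$$
This step does not use Assumption 5.2.

**Step 5: Counting.** A run of Algorithm 1 uses $m$ solves and $O(m^2)$ other matrix operations and calls. In every run, $\operatorname{tr}\hat X\le2\kappa$ and $\hat W\succeq0.3I$. Lemma A.1(b) then gives $\sum_r\operatorname{tr}\Phi^r(I)\le7\kappa$. ∎

## Appendix B: Proof of Theorem 5.4

### B.1 Setup and Notation

We may assume that $\kappa$ exceeds a large constant, and we put $\Lambda=\log\kappa$. "With high probability" (whp) means with probability at least $1-\kappa^{-c}$, for any prescribed constant $c$. Each subroutine involves polynomially many random events, so union bounds apply. Every estimate uses fresh samples. The notation $\mathrm{poly}(\cdot)$ always has an absolute degree.

A *matrix operation* is any computation costing $d^\omega\mathrm{poly}(\Lambda)$ arithmetic operations. This includes products, inverses, and Cholesky and QR factorizations of order $O(d)$.

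It also includes approximate diagonalization. A symmetric $Z$ can be written as $O\Delta O^\top$ up to error $\xi\|Z\|$, with $\Delta$ diagonal and $O$ nearly orthogonal, in $d^\omega\,\mathrm{polylog}(d/\xi)$ operations (Sobczyk, 2025). A QR factorization makes $O$ exactly orthogonal. We diagonalize only matrices in which an inverse-polynomial relative error is allowed, and we absorb the diagonalization error into that allowance.

A *$\xi$-oracle* for a map $T$ applies a fixed linear map $\hat T$, or its adjoint, where $\|\hat T-T\|\le\xi$. Appendix C proves the following statement.

**Proposition B.1 (Compression).** *There is an absolute constant $a$, and for each integer $h\ge1$ a constant $a_h$, with the following property. Let $T$ be CP on $d\times d$ matrices, with $\|T\|\le1$ and $d,1/\epsilon\le\kappa^3$. Put*
$$\mathsf q=d^{a/h}(\Lambda/\epsilon)^{a_h}.$$
*From $O(\mathsf q)$ matrix operations and queries to a $\kappa^{-a_h}$-oracle for $T$, one obtains whp a linear map $\tilde T$ with $\|\tilde T-T\|\le\epsilon$. Applying $\tilde T$ or its adjoint takes $O(\mathsf q)$ matrix operations and no queries.*

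### B.2 The Linear Subroutine

**Proposition B.2.** *Fix $\delta>0$. Let $\Phi$ be CP with $\sum_{r\ge0}\operatorname{tr}\Phi^r(I)\le\kappa$. For $\xi\le1/2$, the equation $X-\Phi(X)=B$ can be solved whp to relative Frobenius error $\xi$ with $O_\delta(\kappa^\delta\log(1/\xi))$ matrix operations and applications of $\Phi$ and $\Phi^*$.*

*Proof.* For $\lambda\ge0$, let
$$G_\lambda=\big((1+\lambda)\mathrm{Id}-\Phi\big)^{-1}=\sum_{r\ge0}(1+\lambda)^{-r-1}\Phi^r .$$
This map is CP, and (5) gives $\|G_\lambda\|,\|\Phi^r\|\le\kappa$. For $\lambda>0$, every power of $\lambda G_\lambda$ is a convex combination of powers of $\Phi$, so it also has norm at most $\kappa$.

Fix integers $h$ and $\ell$. Put $t=(8\kappa^2)^{1/\ell}$ and $\lambda_j=2\kappa t^{-j}$. For $j=0,\dots,\ell$, we build a $\kappa^{-c}$-oracle $\hat G_j$ for $G_{\lambda_j}$, where $c$ is a large constant depending on $h$. Let $c_j$ be the cost of one application of $\hat G_j$. The series above gives $c_0=O(\Lambda)$.

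Suppose $\hat G_j$ has been built, and write $\lambda=\lambda_j$ and $\lambda'=\lambda/t$.

**Step 1: Slow oracles.** For $\nu\in\{\lambda',\lambda'/2\}$,
$$G_\nu=\lambda^{-1}\sum_{l\ge0}(1-\nu/\lambda)^l(\lambda G_\lambda)^{l+1}.$$
Truncate after $O(t\Lambda)$ terms and substitute $\hat G_j$ for $G_\lambda$. If all powers of a map $R$ have norm at most $\kappa$, then $\|\hat R^l-R^l\|\le\kappa\big((1+\kappa\|\hat R-R\|)^l-1\big)$. So we obtain a $\kappa^{O(1)-c}$-oracle for $G_\nu$, at cost $O(t\Lambda c_j)$ per query.

**Step 2: A norm in which the resolvents are bounded.** Let $P=G_{\lambda'/2}(I)$ and $Q=G_{\lambda'/2}^*(I)$. Their eigenvalues lie in $[1/(1+\kappa),\kappa]$. For $\nu\ge\lambda'$, the identity
$$P=G_\nu(I)+(\nu-\lambda'/2)G_\nu(P)$$
gives $\nu G_\nu(P)\preceq2P$. Likewise, $\nu G_\nu^*(Q)\preceq2Q$.

Use Step 1 to compute $\hat P\approx_{0.1}P$ and $\hat Q\approx_{0.1}Q$. Factor $\hat P=CC^\top$ and $C^\top\hat QC=O\Delta O^\top$, and put $S=CO\Delta^{-1/4}$. Then
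$$S^{-1}\hat PS^{-\top}=S^\top\hat QS=\Delta^{1/2}.$$
For a map $E$, write $E^\circ(X)=S^{-1}E(SXS^\top)S^{-\top}$. By (6) with $D=\Delta^{1/2}$,
$$\|\nu G_\nu^\circ\|\le3\qquad\text{for all }\nu\ge\lambda' .$$
The norms of $E$ and $E^\circ$ differ by a factor of at most $\kappa^{O(1)}$.

**Step 3: A fast oracle.** Let $F=G_\lambda G_{\lambda'}^{-1}$. Then
$$F=\mathrm{Id}-(\lambda-\lambda')G_\lambda,\qquad F^{-1}=\mathrm{Id}+(t-1)\lambda'G_{\lambda'},\qquad\|F^\circ\|\le4 .$$
Apply Proposition B.1 to $\lambda'G_{\lambda'}^\circ/3$ with $\epsilon=1/(48t)$, using the slow oracle. This gives an explicit map $Z$ with $\|(Z-F^{-1})^\circ\|\le1/16$. Hence $\|(\mathrm{Id}-ZF)^\circ\|\le1/4$.

The map $G_{\lambda'}^{-1}=(1+\lambda')\mathrm{Id}-\Phi$ can be applied exactly. Put $E=\mathrm{Id}-Z\hat G_jG_{\lambda'}^{-1}$. For large $c$ we have $\|E^\circ\|\le1/2$. Define
$$\hat G_{j+1}=\sum_{l<m}E^lZ\hat G_j=(\mathrm{Id}-E^m)G_{\lambda'} .$$
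With $m=O(\Lambda)$, its error is at most $\kappa^{-c}$. Horner's rule gives $c_{j+1}=O(\Lambda)(c_j+\mathsf q)$, and the adjoint has the same cost.

**Step 4: Total cost.** The slow oracles are used only during construction. So $c_\ell=O(\Lambda^{\ell+1}\mathsf q)$, and the whole construction costs $O(t\Lambda^{\ell+2}\mathsf q^2)$, where $\mathsf q=d^{a/h}(48t\Lambda)^{a_h}$. Recall that $d\le\kappa$. Choosing first $h$ and then $\ell$ large makes this $O_\delta(\kappa^\delta)$.

Finally, $\lambda_\ell=1/(4\kappa)$ gives $\|\mathrm{Id}-\hat G_\ell(\mathrm{Id}-\Phi)\|\le1/2$. Richardson iteration from zero, preconditioned by $\hat G_\ell$, halves the error at each step. ∎

### B.3 Inexact Solves and the Final Bound

Steps 2 and 3 of Appendix A.5 each use only half of the permitted error. It therefore suffices that inexact solves change each output of Algorithm 1 by at most $(\varepsilon/\kappa)^{c}$, for a suitable constant $c$.

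Consider one run of Algorithm 1. The norms of $C_0$, $M_0$, $(M_0)_{22}^{-1}$, $D_1$, $\Psi$ and $(\mathrm{Id}-\Phi)^{-1}$ are all $\kappa^{O(1)}$. Lemma A.2 bounds the exact $X_k$ and $M_k$ by $\kappa^{O(1)}$. The recursion then gives $\|C_k\|\le\kappa^{O(k)}$.

Each pass through the loop applies linear and bilinear maps to earlier quantities. While the errors are at most one, a pass multiplies them by at most $\kappa^{O(m)}$. So solves of relative error $\xi$ change the output by at most $\kappa^{O(m^2)}\xi$. It suffices to take
$$\log(1/\xi)=O\big(\log^3\kappa+\log(1/\varepsilon)\big).$$

We may assume $\delta\le1$. Apply Proposition B.2 to each equation, with exponent $\delta/2$ and with the bound $7\kappa\log(1/\varepsilon)$ in place of $\kappa$. An application of $\Phi$ or $\Phi^*$ costs one call and two products. Summing over the equations counted in Theorem 5.3 gives the stated cost and failure probability. The claim about the test is Step 4 of Appendix A.5. ∎

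## Appendix C: Proof of Proposition B.1

### C.1 Setup and Notation

Call a CP map $T(X)=\sum_iA_iXA_i^\top$ *balanced* if $T(I),T^*(I)\preceq I$. Then $\|T\|\le1$ by (6). We treat balanced maps first.

A *Kronecker sum of weight $\gamma$ and length $J$* is a map
$$X\mapsto\frac\gamma J\sum_{j=1}^JU_jXV_j^\top$$
in which all $U_j,V_j$ are contractions. For $R\ge1$, define
$$\|E\|_{(R)}=\max\{\langle\Omega,E\rangle:\ \|\Omega\|_1\le1,\ \|\Omega\|\le1/R\}.$$
Thus $\|E\|_{(1)}=\|E\|$ and $\|E\|_{(R)}\le d^2\|E\|/R$. We will approximate $T$ in these norms for decreasing $R$. Put $L=\lceil\log_2(2d)\rceil$.

All Gaussian matrices below are centered and may have correlated entries. Write $\mu(Z)=\mathbb E(ZZ^\top+Z^\top Z)$. We use two results of Tropp (2012):

- $\Pr(\|Z\|\ge u)\le2d\exp\big(-u^2/(2\|\mu(Z)\|)\big)$.
- An average of $m$ i.i.d. $n\times n$ contractions is within $\zeta\le1$ of its mean, except with probability $2n\exp(-c_0m\zeta^2)$, where $c_0>0$ is absolute.

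Truncating by the first and applying the second gives the following.

**Fact C.1.** *Whp, $\|Z\|^2=O(\Lambda)\|\mu(Z)\|$. Let $(X,Y)$ be jointly Gaussian with $\|\mu(X)\|,\|\mu(Y)\|\le b$. Let $U,V$ be contractions and $\zeta\ge\kappa^{-O(1)}$. Then $\mathrm{poly}(\Lambda/\zeta)$ samples estimate the means of $XX^\top$, $X^\top X$, $YVX^\top$ and $Y\otimes X$ within $\zeta b$ in operator norm, whp. They also estimate $\mathbb E\langle Y,UXV^\top\rangle$ within $\zeta\,\mathbb E(\|X\|_F^2+\|Y\|_F^2)$.*

**Lemma C.2 (Peeling).** *Let $Z$ range over one or two jointly Gaussian matrices. Suppose $Z=P_0ZP_0$ for a known orthogonal projection $P_0$, and $\sum_Z\mathbb E\|Z\|_F^2\le\tau$. From $\mathrm{poly}(\Lambda)$ samples and matrix operations, without knowing $\tau$, one finds whp projections $P_0\succeq P_1\succeq\cdots$ with $P_L=0$ and*
$$\operatorname{rank}(P_j-P_{j+1})\le2^{j+2},\qquad\Big\|\sum_Z\mu(P_jZP_j)\Big\|\le2^{1-j}\tau .$$

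*Proof.* Let $\mu_j=\sum_Z\mu(P_jZP_j)$ and $b=2^{1-j}\tau$. We have $\operatorname{tr}\mu_j\le2\tau$. This proves the case $j=0$, and it shows that all eigenvalues of $\mu_j$ after the largest $2^{j+2}$ are at most $b/4$.

Estimate $\mu_j$ within $b/8$ on the range of $P_j$. Remove the top $2^{j+2}$ eigenvectors of the estimate, or all of them if there are fewer. Then $\mu_{j+1}\preceq P_{j+1}\mu_jP_{j+1}$, which has norm at most $b/4+2(b/8)=b/2$. ∎

### C.2 Finding One Correlated Kronecker Product

**Lemma C.3.** *Let $T$ be balanced, $K\ge1$ an integer, $R\ge1$, $0<\epsilon\le1/8$ and $\theta=\epsilon/(32L)$. Suppose we are given a Kronecker sum $T'$ of weight $\gamma'\ge1$ and length $J'$ with*
$$\|T-T'\|_{(KR)}\le\theta^2/3 .$$
*There is a number $\gamma=15\gamma'/\theta^2+\mathrm{poly}(K\Lambda/\epsilon)$ with the following property. Let $(X,Y)$ be a Gaussian pair with covariance at most the identity, and put $\tau=R+\mathbb E(\|X\|_F^2+\|Y\|_F^2)$. From $\mathrm{poly}(\gamma J')$ samples and matrix operations, one finds whp contractions $U,V$ with*
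$$\mathbb E\langle Y,\ T(X)-\gamma UXV^\top\rangle\le2\epsilon\tau .$$

*Proof.* The *value* of a pair $(U,V)$ is $\mathbb E\langle Y,UXV^\top\rangle$. We build a list of pairs that includes $(0,0)$. If $\mathbb E\langle Y,T(X)\rangle>\epsilon\tau$, the list will contain a pair of value at least $2\tau/\gamma$. We then estimate all values within $\epsilon\tau/(2\gamma)$ and return the best pair. This suffices because $\mathbb E\langle Y,T(X)\rangle\le\tau$.

So assume $\mathbb E\langle Y,T(X)\rangle>\epsilon\tau$. The algorithm tries every case below.

**Step 1: Reduce to one scale.** Apply Lemma C.2 to $(X,Y)$ with $P_0=I$. The expression
$$\mathbb E\langle Q_1YQ_2,\ T(Q_3XQ_4)\rangle$$
is linear in each $Q_i$. Telescope it from all $Q_i=P_0$ to all $Q_i=P_L$, changing one argument at a time. This gives $4L$ terms. In each, one argument is $\Pi=P_j-P_{j+1}$ and the others lie in $\{P_j,P_{j+1}\}$. Some term is at least $\epsilon\tau/(4L)$.

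We may transpose both $X$ and $Y$. We may also exchange them, while replacing $T,T'$ by their adjoints. So we may assume $Q_3=\Pi$.

Put $r=2^{j+2}$ and $b=8\tau/r$, and replace $(X,Y)$ by $(\Pi XQ_4,\,Q_1YQ_2)/\sqrt b$. The new pair has these properties:

- $X=\Pi X$ with $\operatorname{rank}\Pi\le r$, and $\mathbb E\langle Y,T(X)\rangle\ge\theta r$;
- each of $\mathbb EXX^\top$, $\mathbb EX^\top X$, $\mathbb EYY^\top$ and $\mathbb EY^\top Y$ is at most $I$;
- $\mathbb E(\|X\|_F^2+\|Y\|_F^2)\le r/8$;
- the covariance is at most $r/(8R)$ times the identity.

A pair $(U,V)$ of value $v$ here gives the pair $(Q_1U\Pi,\,Q_2VQ_4)$ of value $bv$ in the original problem.

**Step 2: One factor determines the other.** Let $M(V)=\mathbb E\,YVX^\top$. The value of $(U,V)$ is $\langle U,M(V)\rangle=\mathbb E\langle UX,YV\rangle$. By Cauchy–Schwarz, $M$ increases neither the Frobenius norm nor the spectral norm.

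We have $M(V)=M(V)\Pi$ and $\sum_i\|A_i\Pi\|_F^2\le r$. So the inequality $\theta r\le\sum_i\langle A_i\Pi,M(A_i)\rangle$ implies
$$\sum_i\|M(A_i)\|_F^2\ge\theta^2r. \tag{10}$$

It suffices to find a contraction $V$ with
$$\|M(V)\|_F^2\ge r/\gamma. \tag{11}$$
To see this, estimate $M(V)$ by a sample mean within $1/(2\sqrt\gamma)$ in spectral norm, and let $U$ be half of the estimate. Then $U$ is a contraction. The estimation error has rank at most $r$, so its Frobenius norm is at most $\|M(V)\|_F/2$. Hence $\langle U,M(V)\rangle\ge r/(4\gamma)$, which is $2\tau/\gamma$ in the original scale.

**Step 3: Split the remaining factor.** The matrix $\mathbb E(X^\top X+Y^\top Y)$ has trace at most $r/8$. Estimate it within $1/(4K^2)$. Let $H$ project onto the top $s=K^2r$ eigenvectors of the estimate, with $H=I$ if $s\ge d$. With $H^\perp=I-H$,
$$\|H^\perp\,\mathbb E(X^\top X+Y^\top Y)\,H^\perp\|\le K^{-2}. \tag{12}$$
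Define $M_a(V)=\mathbb E\,Y_aVX_a^\top$ for the three pairs
$$(X_0,Y_0)=(XH,YH),\qquad(X_1,Y_1)=(X,YH^\perp),\qquad(X_2,Y_2)=(XH^\perp,YH).$$
These maps are $M(HVH)$, $M(H^\perp V)$ and $M(HVH^\perp)$, and they sum to $M$. By (10), some $a$ satisfies
$$\sum_i\|M_a(A_i)\|_F^2\ge\theta^2r/9 .$$
It is enough to prove (11) for this $M_a$.

**Step 4: If $a\in\{1,2\}$, a factor of $T'$ works.** Let $(X_a',Y_a')$ be an independent copy of $(X_a,Y_a)$. Define $\Omega$ by
$$\langle\Omega,E\rangle=\mathbb E\big\langle Y_a^\top Y_a',\ E(X_a^\top X_a')\big\rangle .$$
For $E(Z)=UZV^\top$, this equals $\langle M_a(U),M_a(V)\rangle$. In particular, $\langle\Omega,T\rangle\ge\theta^2r/9$.

We have $\mathbb E\|X_a^\top X_a'\|_F^2=\operatorname{tr}\big((\mathbb EX_aX_a^\top)^2\big)\le r/8$, and likewise for $Y_a$. So $\|\Omega\|_1\le r/8$.

For $\|Z\|_F=1$,
$$\mathbb E\langle Z,X_a^\top X_a'\rangle^2=\mathbb E\langle X_aZ,X_a'\rangle^2\le\frac r{8R}\,\|\mathbb EX_a^\top X_a\|,$$
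and likewise for $Y_a$. Both norms on the right are at most one, and by (12) one of them is at most $K^{-2}$. So $\|\Omega\|\le r/(8KR)$.

The hypothesis on $T'$ now gives
$$\langle\Omega,T'\rangle\ge\frac{\theta^2r}9-\frac r8\cdot\frac{\theta^2}3\ge\frac{\theta^2r}{15}.$$
Therefore one of the $2J'$ factors $V$ of $T'$ has $\|M_a(V)\|_F^2\ge\theta^2r/(15\gamma')$. This proves (11).

**Step 5: If $a=0$, use a power method with deletions.** Put $\alpha=\theta/(3K)$, so that $\sum_i\|M_0(A_i)\|_F^2\ge\alpha^2s$. Let $\hat M$ be a sample mean with $\|\hat M-M_0\|\le\alpha/16$, stored through its samples. Put $J=\lceil C\Lambda^2/\alpha^2\rceil$ for a large constant $C$, and $\xi=\alpha^2/(32J)$.

Start from $H_0=H$. Given a projection $H_l$, define
$$\mathcal H_l(V)=H_lVH_l,\qquad\mathcal S_l=\mathcal H_l\hat M^*\hat M\mathcal H_l,\qquad Z_l=\mathcal S_l^{L}(Z),\qquad\phi_l=\mathbb E\|Z_l\|_F^2=\operatorname{tr}\mathcal S_l^{2L},$$
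where $Z$ has i.i.d. standard Gaussian entries. Apply Lemma C.2 to $Z_l$ with $P_0=H_l$. Let $H_{l+1}=P_j$ for the largest $j$ with $2^{j+2}-4\le\xi s$, and put $Z_l'=\mathcal H_{l+1}(Z_l)$. Then
$$\operatorname{rank}(H_l-H_{l+1})\le\xi s,\qquad\|\mu(Z_l')\|\le\frac{16\phi_l}{\xi s}. \tag{13}$$

*The deletions preserve a large singular value.* For $l\le J$, balance gives
$$\sum_i\|\mathcal H_0(A_i)-\mathcal H_l(A_i)\|_F^2\le2\operatorname{rank}(H_0-H_l)\le\frac{\alpha^2s}{16},\qquad\sum_i\|\mathcal H_l(A_i)\|_F^2\le s .$$
Hence $\|M_0\mathcal H_l\|\ge3\alpha/4$, and so $\alpha^2/4\le\|\mathcal S_l\|\le4$. It follows that
$$(\alpha^2/4)^{2L}\le\phi_l\le d^24^{2L}.$$
By the choice of $J$, some $l<J$ has $\phi_{l+1}\ge(1-\alpha^2/64)\phi_l$. Fix this $l$.

*At this $l$, the deletion removes little.* Since $\mathcal S_{l+1}=\mathcal H_{l+1}\mathcal S_l\mathcal H_{l+1}$, Jensen's trace inequality gives
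$$\phi_{l+1}\le\operatorname{tr}(\mathcal H_{l+1}\mathcal S_l^{2L})=\mathbb E\|Z_l'\|_F^2 .$$
Thus $\mathbb E\|Z_l-Z_l'\|_F^2\le\alpha^2\phi_l/64$. The power mean inequality gives
$$\mathbb E\|\hat M(Z_l)\|_F^2=\operatorname{tr}\mathcal S_l^{2L+1}\ge\phi_l(\phi_l/d^2)^{1/(2L)}\ge\alpha^2\phi_l/8 .$$
By the triangle inequality,
$$\big(\mathbb E\|M_0(Z_l')\|_F^2\big)^{1/2}\ge\Big(\frac1{\sqrt8}-\frac1{16}-\frac18\Big)\alpha\sqrt{\phi_l}\ge\frac{\alpha\sqrt{\phi_l}}8 .$$

*A normalized sample works.* By the Paley–Zygmund inequality, $\|M_0(Z_l')\|_F^2\ge\alpha^2\phi_l/128$ with probability at least $1/12$. By (13) and Fact C.1, whp $\|Z_l'\|^2=O(\Lambda\phi_l/(\xi s))$.

For every $l<J$, draw $O(\Lambda)$ samples of $Z_l'$. Divide each nonzero sample by an upper estimate of its norm that is accurate within a factor of two. Whp, one resulting contraction $V$ satisfies
$$\|M_0(V)\|_F^2\ge\frac{\alpha^2\xi s}{O(\Lambda)}\ge\frac r{\mathrm{poly}(K\Lambda/\epsilon)} .$$
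This proves (11). ∎

### C.3 Boosting to an Approximation in Norm

**Lemma C.4.** *Under the hypotheses of Lemma C.3, suppose we also have an $\epsilon$-oracle $\hat T$ for $T$. With $\mathrm{poly}(\gamma J')$ queries and matrix operations, one finds whp a Kronecker sum $\tilde T$ of weight $\gamma$ and length $\mathrm{poly}(\gamma)$ such that $\|T-\tilde T\|_{(R)}\le14\epsilon$.*

*Proof.* For a map $E$, let $\mathcal D(E)$ be the symmetric operator $(X,Y)\mapsto(E^*(Y),E(X))$ on pairs of matrices. Let $\sigma(x)=1/(1+e^{-x})$ and $\psi(S)=\operatorname{tr}\log(I+e^S)$.

**Step 1: A smoothness bound.** For symmetric $S,F$ with $\|F\|\le1$,
$$\psi(S+F)\le\psi(S)+\langle\sigma(S),F\rangle+3\|F\|^2\operatorname{tr}\sigma(S). \tag{14}$$
Indeed, in an eigenbasis of $S+tF$, the second derivative in $t$ is
$$\sum_{u,v}\frac{\sigma(\lambda_u)-\sigma(\lambda_v)}{\lambda_u-\lambda_v}F_{uv}^2 .$$
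Since $0\le\sigma'\le\sigma$, each divided difference is at most $\sigma(\lambda_u)+\sigma(\lambda_v)$. So the sum is at most $2\|F\|^2\operatorname{tr}\sigma(S+tF)$. For $t\in[0,1]$, Weyl's inequality bounds this by $2e\|F\|^2\operatorname{tr}\sigma(S)$, which proves (14).

**Step 2: The iteration.** Put
$$\eta=\frac{\epsilon}{27\gamma^2},\qquad J=\Big\lceil\frac{1+\log(2d^2)}{\eta\epsilon}\Big\rceil,\qquad S_0=-\log(2d^2)\,I .$$
Then $\psi(S_0)\le1$. At step $j$, let $\Sigma=\sigma(S_{j-1})$. Apply Lemma C.3 to a Gaussian pair whose covariance $\hat\Sigma\preceq I$ satisfies $\|\hat\Sigma-\Sigma\|_1\le\epsilon/(4\gamma)$. This gives a map $K_j(X)=\gamma U_jXV_j^\top$. Set
$$F_j=\mathcal D(\hat T-K_j)-6\epsilon I,\qquad S_j=S_{j-1}+\eta F_j .$$
Note that $\|F_j\|\le3\gamma$.

To sample the pair, observe that $\sqrt\sigma$ is analytic and bounded by one on the strip $|\operatorname{Im}z|<\pi/2$. Also, $\|S_{j-1}\|\le\mathrm{poly}(\gamma)$. Chebyshev interpolation, followed by a slight rescaling, gives a polynomial $g$ of degree $\mathrm{poly}(\gamma)$ for which $\hat\Sigma=g(S_{j-1})^2$ has the required properties. We apply $g(S_{j-1})$ to a standard Gaussian pair.

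**Step 3: The potential grows slowly.** Lemma C.3 and $\|\hat T-T\|\le\epsilon$ give
$$\langle\hat\Sigma,\mathcal D(\hat T-K_j)\rangle\le5\epsilon(R+\operatorname{tr}\hat\Sigma).$$
Replacing $\hat\Sigma$ by $\Sigma$ costs at most $\epsilon$. Hence $\langle\Sigma,F_j\rangle\le6\epsilon R-\epsilon\operatorname{tr}\Sigma$. By (14) and the choice of $\eta$,
$$\psi(S_J)\le1+6J\eta\epsilon R .$$

**Step 4: Conclusion.** Let $\tilde T=\frac1J\sum_jK_j$. Take $\Omega$ with $\|\Omega\|_1\le1$ and $\|\Omega\|\le1/R$, and write its singular value decomposition as $\sum_kw_ky_kx_k^\top$. Put $\Omega'=\sum_kw_kv_kv_k^\top$, where $v_k=(x_k,y_k)/\sqrt2$.

Then $0\preceq\Omega'\preceq I/R$, $\operatorname{tr}\Omega'\le1$ and $\langle\Omega',\mathcal D(E)\rangle=\langle\Omega,E\rangle$. Therefore
$$J\eta\big(\langle\Omega,\hat T-\tilde T\rangle-6\epsilon\big)-\log(2d^2)\le\langle\Omega',S_J\rangle\le\frac{\psi(S_J)}R\le1+6J\eta\epsilon .$$
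So $\langle\Omega,\hat T-\tilde T\rangle\le13\epsilon$. Replacing $\hat T$ by $T$ adds at most $\epsilon$. ∎

### C.4 Proposition B.1 for Balanced Maps

Define
$$\epsilon_0=\epsilon,\qquad\epsilon_{j+1}=\frac13\Big(\frac{\epsilon_j}{448L}\Big)^2,\qquad K=\big\lceil(d^2/\epsilon_h)^{1/h}\big\rceil .$$
The zero map $T_h$, regarded as having weight and length one, satisfies $\|T-T_h\|_{(K^h)}\le\epsilon_h$.

For $j=h-1,\dots,0$, apply Lemma C.4 with $R=K^j$, accuracy $\epsilon_j/14$ and $T'=T_{j+1}$. This gives $T_j$ with $\|T-T_j\|_{(K^j)}\le\epsilon_j$. In particular, $\|T-T_0\|\le\epsilon$. An $\epsilon_h$-oracle suffices throughout.

The weights satisfy
$$\gamma_j\le\mathrm{poly}(\Lambda/\epsilon_j)\,\gamma_{j+1}+\mathrm{poly}(K\Lambda/\epsilon_j).$$
The factor multiplying $\gamma_{j+1}$ does not involve $K$. Hence all weights, lengths and costs are at most
$$\mathrm{poly}(K)\,(\Lambda/\epsilon)^{O_h(1)}=d^{O(1/h)}(\Lambda/\epsilon)^{O_h(1)},$$
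with an absolute constant in $O(1/h)$.

### C.5 Removing the Balance Condition

Now let $T(X)=\sum_iA_iXA_i^\top$ satisfy only $\|T\|\le1$.

**Step 1: Split the space into scales.** Let $D=\sum_{l\ge0}4^{-l}(T+T^*)^l(I)$. Then
$$D\succeq I,\qquad\|D\|_F\le2\sqrt d,\qquad T(D),T^*(D)\preceq4D .$$
With $O(\Lambda)$ queries, compute a symmetric matrix within $1/4$ of $D$. Add $I/4$ and round its eigenvalues down to powers of two. The result is $D'=\sum_{a\ge0}2^a\Pi_a$, with $D/2\preceq D'\preceq3D/2$. Writing $d_a=\operatorname{rank}\Pi_a$, we obtain
$$T(D'),T^*(D')\preceq12D',\qquad\sum_a4^ad_a\le9d .$$
In particular, there are $O(\Lambda)$ scales. The blocks $A_i^{ac}=\Pi_aA_i\Pi_c$, viewed as $d_a\times d_c$ matrices, satisfy
$$\sum_iA_i^{ac}(A_i^{ac})^\top\preceq12\cdot2^{a-c}I,\qquad\sum_i(A_i^{ac})^\top A_i^{ac}\preceq12\cdot2^{c-a}I. \tag{15}$$

The map $T$ is a sum of $O(\Lambda^4)$ block maps $X\mapsto\sum_iA_i^{ac}X(A_i^{be})^\top$. It suffices to approximate each within $\epsilon'=\epsilon/O(\Lambda^4)$. Fix one, and put $\nu=a-c$ and $\nu'=b-e$.

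**Step 2: Discard mismatched blocks.** We have $\langle Y,AXB^\top\rangle=\langle A^\top Y,XB^\top\rangle=\langle YB,AX\rangle$. Apply Cauchy–Schwarz and (15) to each of the last two forms. This bounds the norm of the block map by $12\cdot2^{-|\nu-\nu'|/2}$.

If that bound is at most $\epsilon'$, approximate the block by zero. Otherwise,
$$w:=12\cdot2^{|\nu-\nu'|}\le\mathrm{poly}(1/\epsilon').$$

**Step 3: Balance the other blocks by duplication.** Let $B_i=A_i^{ac}\oplus A_i^{be}$ and $T_1(Z)=\sum_iB_iZB_i^\top$. Our block map is an off-diagonal corner of $T_1$. A query to $T_1$ takes four queries to $T$.

The map $\iota_k(Z)=Z\otimes I_k/\sqrt k$ is a CP isometry. Put
$$k=4^{\min(a,b)},\qquad k'=4^{\min(c,e)},\qquad T_2=\iota_k\,T_1\,\iota_{k'}^* .$$
The inputs and outputs of $T_2$ have order at most $18d$, and we pad them with zeros to that order.

We have $\sqrt{k/k'}=2^{\nu''}$ for some $\nu''$ between $\nu$ and $\nu'$. By (15),
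$$T_2(I)=2^{-\nu''}\,T_1(I)\otimes I_k\preceq wI,\qquad T_2^*(I)=2^{\nu''}\,T_1^*(I)\otimes I_{k'}\preceq wI .$$
So $T_2/w$ is balanced. Approximate it within $\epsilon'/w$ by Section C.4. Since $T_1=\iota_k^*T_2\,\iota_{k'}$, this approximates the block map within $\epsilon'$.

These steps change the cost and the accuracy by factors $\mathrm{poly}(\Lambda/\epsilon)$, and they need only inverse-polynomial oracle accuracy. Enlarging $a_h$ completes the proof of Proposition B.1. ∎
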